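# A Short Proof of the Steiner Forest Packing Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let S₁, …, S_t be disjoint vertex sets in a finite undirected multigraph. We prove that if each of them is 20k-edge-connected, then there are k edge-disjoint forests, each of which connects every S_i. This is Lau's Steiner forest packing theorem, with 20 in place of the constant 32 announced by Lau and proved by Zeng. The proof uses Mader's splitting lemma, spanning tree packing in hypergraphs and Euler tours. It does not assume any form of the Steiner tree packing theorem.

## 1 Introduction

Let G be a finite undirected multigraph, and let 𝒮 = {S₁, …, S_t} be a family of disjoint nonempty vertex sets, called *groups*. An *𝒮-forest* is a forest in G in which every group lies within one component. The Steiner Forest Packing problem asks for as many edge-disjoint 𝒮-forests as possible. A group is *ℓ-edge-connected* if any two of its vertices are joined by ℓ edge-disjoint paths in G. To pack k forests, every group must be k-edge-connected. For a single group, Kriesell [8] proposed that twice this much is enough.

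**Kriesell's conjecture:** Every 2k-edge-connected vertex set is contained in each of k edge-disjoint trees.

Lau [11] proved this with 2k replaced by a larger constant multiple of k. West and Wu [14] reached 6.5k, and DeVos, McDonald and Pivotto [3] reached 5k + 4.

For any number of groups, Chekuri and Shepherd [2] showed that 2k-edge-connectivity suffices in Eulerian graphs. The main theorem of Lau [9] is that Qk-edge-connectivity suffices in all graphs, for an absolute constant Q. That paper presents an argument for Q = 56 and announces Q = 32, and the thesis [10] states Q = 30. Zeng [15] recently gave a counterexample to the extension theorem used in the thesis and repaired the argument, obtaining Q = 32, and Q = 31 for k ≥ 8. These are the best bounds we know of for an unrestricted number of groups. The repaired proof keeps the structure and the case analysis of Lau's.

We give a much shorter proof, which also lowers the constant.

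**Theorem 1.** *Let k be a positive integer. If every group of 𝒮 is 20k-edge-connected in G, then G has k edge-disjoint 𝒮-forests.*

**Remark:** Like Lau's proof, ours gives a polynomial time algorithm (Section 6). When there are few groups, smaller constants are known [3, 14, 15].

## 2 Preliminaries

We fix notation in Section 2.1 and list the classical tools in Section 2.2. Section 2.3 outlines the proof and its relation to earlier ones.

### 2.1 Basic definitions

Graphs may have parallel edges, and loops are discarded whenever they arise. For X ⊆ V(G), let δ(X) be the set of edges with exactly one end in X, and let d(X) = |δ(X)|. We write d(u) for the degree of u, and λ(a, b) for the maximum number of edge-disjoint paths between a and b. The graph G/X is obtained by identifying the vertices of X. Edges outside G[X] keep their identity in G/X.

A *colouring* gives colours from {1, …, k} to some of the edges and leaves the rest uncoloured. It is *light at u* if d(u) > 20k or at most 16k edges at u are coloured. A colouring that is light at u in a subgraph of G is also light at u in G.

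Let ∅ ≠ T ⊆ X ⊆ V(G). We call X a *T-core* if

- d(X) ≤ 20k and d(X) ≠ 1, and
- d(Y) ≥ 20k for every proper subset Y of X that meets T.

The value 1 is excluded only because of the cut-edge hypothesis in Lemma 1.

### 2.2 Basic tools

To *split off* two edges aw, wb at w is to replace them by an edge ab.

**Lemma 1** (Mader [12]; see also [4])**.** *If w has degree at least 4 and is incident with no cut-edge, then some two edges can be split off at w without changing λ(a, b) for any distinct a, b ≠ w.*

A set *crosses* a partition if it meets at least two parts. The next lemma is the hypergraph form of the Tutte–Nash-Williams theorem. We include its derivation from textbook matroid theory [13].

**Lemma 2** (Frank, Király and Kriesell [5])**.** *Let ℰ be a family of subsets of T, each of size at least 2, with repetitions allowed. Suppose that every partition P of T is crossed by at least m(|P| − 1) members of ℰ. Then each member can be replaced by an edge between two of its vertices so that the resulting graph on T has m edge-disjoint spanning trees.*

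*Proof.* Put a separate clique on each member of ℰ, and take the union of m copies of the cycle matroid of the resulting multigraph. An edge set Z has rank ρ(Z) = min_P (m(|T| − |P|) + z_P), where z_P counts the edges of Z that cross P. For J ⊆ ℰ, let Z_J be the union of the cliques of J. The hypothesis gives ρ(Z_J) + |ℰ − J| ≥ m(|T| − 1). By Rado's theorem, some independent set of size m(|T| − 1) has at most one edge in each clique. This set is a union of m edge-disjoint spanning trees. ∎

**Lemma 3.** *(a)* (Jaeger [7]) *The union of two edge-disjoint spanning trees contains a closed trail through all the vertices.*

*(b) Every graph has an orientation in which each vertex u has out-degree at most (d(u) + 1)/2.*

*Proof.* (a) Pair up the odd-degree vertices of the first tree, and join each pair by a path in the second. Adding the symmetric difference of these paths to the first tree gives a connected spanning subgraph with even degrees. Take an Euler tour of it.

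(b) Join a new vertex to all vertices of odd degree, and orient each component along an Euler tour. ∎

### 2.3 Overview

The outer strategy is that of Chekuri and Shepherd [2] and Lau [9]: contract a core, colour the smaller graph, and extend the colouring into the core. Not every colouring of the boundary of a core can be extended, so the induction must carry a condition at the contracted vertex.

In [9, 15] this is a balance condition, imposed on the terminals and on an additional set R of high-degree vertices. The set R needs its own reductions and connectivity estimates. The extension is then built by a case analysis around a minimum cut of an auxiliary graph.

Our condition is that the colouring is light at *every* vertex. It adapts the idea of West and Wu [14], also used in [3, 15], of leaving some edges unused at each terminal. Since lightness holds everywhere and is preserved when deleted edges are restored, there is no set R to maintain. Lau's cut decomposition [11] then reduces the extension problem directly to cores whose non-terminals are independent.

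The new step is to obtain lightness at the non-terminals, whatever their degrees, together with lightness at the terminals. We postpone all splitting off until the induction is over. One count then gives k closed trails through all the terminals. We direct them, add directed paths to the coloured boundary edges, and keep an arborescence in each colour *in the unsplit graph*. Trails and paths enter a non-terminal as often as they leave it, so about half of its edges, or more, remain uncoloured.

Two devices in this step are borrowed. Bounding degrees by taking an arborescence in a balanced orientation appears in [1]; see [6] for packing versions. The balanced choice of paths to the coloured boundary edges is from [3], which also applies hypergraph tree packing at this stage.

## 3 Structure of a core

In this section X = V(G) − v is a T-core, and X − T is an independent set. A *piece* is a subgraph of G that is a path of length 1 or 2 or a star with three leaves, such that its leaves lie in T + v and its inner vertex, if there is one, lies in X − T. The leaves are the *ends* of the piece. A piece *exits* a set A if it has an end in A and an end outside A.

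**Lemma 4.** *There is a family of edge-disjoint pieces that covers all edges at v, such that every nonempty proper subset of T is exited by at least 20k of its members.*

*Proof.* Put q = d(v). In any cut, the side avoiding v is a subset of X. So the definition of a core and Menger's theorem give

λ(a, b) ≥ 20k for distinct a, b ∈ T, and λ(a, v) ≥ q for a ∈ T.  (1)

Delete edges, and split off pairs of edges at vertices of X − T, for as long as this can be done while keeping (1). Then discard the isolated vertices of X − T, and call the result G′. Throughout, X − T stays independent. Hence each new edge has both ends in T + v and stands for a path of length 2 in G.

Since q ≠ 1, a cut-edge could be deleted without violating (1), so G′ has none. By Lemma 1, every remaining w ∈ X − T has degree at most 3. Thus at most one path of any edge-disjoint family passes through w. If w had only one neighbour, we could delete an edge at w. If it had only two, we could split off a pair of edges leading to these two. So w has three distinct neighbours.

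It follows that the edges of G′ within T + v and the stars of G′ centred in X − T give edge-disjoint pieces of G. They cover the edges at v, because v still has degree q by (1). Finally, let ∅ ≠ A ⊊ T, and take 20k edge-disjoint paths in G′ from a vertex of A to a vertex of T − A. Each traverses a piece that exits A, and no piece carries two of them. ∎

## 4 Proof of the main theorem

We prove the following stronger statement. Theorem 1 follows by taking a spanning forest in each colour.

**Theorem 2.** *If every group is 20k-edge-connected in G, then G has a colouring that is light at every vertex and in which each colour connects every group.*

### 4.1 The extension theorem

**Definition 1.** Let T ⊆ X. A colouring *joins* (X, T) if the following holds for each colour i. The vertices of T, together with the ends in X of the edges of δ(X) of colour i, are all connected to one another by paths of colour i in G[X].

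**Theorem 3.** *Let X be a T-core in G, and let at most 16k edges of δ(X) be coloured. Then one can colour edges of G[X] so that the resulting colouring joins (X, T) and is light at every vertex of X.*

Edges with no end in X play no role in this statement. We prove it in Section 5.

### 4.2 Proof of Theorem 2

We use induction on the number of groups. If there are none, we colour nothing. Deleting the cut-edges of G keeps the groups 20k-edge-connected, so we may assume that G has no cut-edge.

Let S be the union of the groups. Choose an inclusion-minimal set X that meets S and has d(X) < 20k. Such a set exists, since V(G) is a candidate. Then X is a T-core for T = S ∩ X, and every group lies inside X or is disjoint from X.

The groups disjoint from X are fewer in number, and they remain 20k-edge-connected in G/X. Colour G/X for these groups by induction. Lightness at the contracted vertex says that at most 16k edges of δ(X) are coloured. So Theorem 3 extends the colouring to G, and the result is light at every vertex.

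Since the colouring joins (X, T), each colour connects the groups inside X. For the same reason, any monochromatic path through the contracted vertex can be completed inside G[X] in its own colour. So each colour connects the other groups too. ∎

## 5 Proof of the extension theorem

We use induction on |X| + |E(G[X])|. Section 5.1 reduces to the case where X − T is independent, and Sections 5.2 and 5.3 treat that case directly.

### 5.1 Reduction to an independent set X − T

Suppose that some Y ⊊ X meets T and has |Y| ≥ 2 and d(Y) = 20k. Contract Y to a vertex y, and put X′ = (X − Y) + y and T′ = (T − Y) + y. Then X′ is a T′-core in G/Y, and Y is a (T ∩ Y)-core in G. Apply the induction hypothesis to X′. By lightness at y, at most 16k edges of δ(Y) are now coloured, so we can apply it to Y as well.

The combined colouring is light at every vertex of X. To see that it joins (X, T), fix a colour i and a vertex r ∈ T ∩ Y. Let z be a vertex of T, or the end in X of an edge of δ(X) of colour i.

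- If z ∈ Y, then the second application connects z to r in colour i inside G[Y].
- If z ∉ Y, then the first application gives a path of colour i in G[X] from z to Y. Its last edge lies in δ(Y), so the second application continues it to r.

We may therefore assume that no such Y exists. Suppose now that an edge e has both ends in X − T. Any Y ⊊ X that meets T and has e ∈ δ(Y) contains at least two vertices, so d(Y) > 20k. Hence X is a T-core in G − e, and the colouring given by induction works in G too.

From now on X − T is independent. We replace V(G) − X by a single vertex v, which is a new isolated vertex if X = V(G). Fix a family of pieces as in Lemma 4; only its members are called pieces below. Exactly d(v) ≤ 20k pieces have v as an end. At most 16k of these contain a coloured edge, and we call them *marked*. All other pieces are *free*.

### 5.2 Closed trails through T

**Lemma 5.** *There are k edge-disjoint closed trails C₁, …, C_k in G[X], each passing through all of T, that are made up of paths joining two vertices of T within free pieces.*

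*Proof.* If |T| = 1, take trails of length zero. Otherwise, consider a partition of T into p ≥ 2 parts. Let c be the number of free pieces with ends in at least two parts. Each of these exits at most min(p, 3) parts. Any other piece that exits a part has v as an end. It exits one part if it is free, and at most two if it is marked. Summing Lemma 4 over the parts gives

20kp ≤ min(p, 3)·c + 20k + 16k.

For p = 2 this says c ≥ 2k. For p ≥ 3 it says c ≥ (20p − 36)k/3 ≥ 2k(p − 1).

So Lemma 2 applies with m = 2k, where each free piece with at least two ends in T contributes the set of those ends. Arrange the 2k spanning trees in k pairs, and apply Lemma 3(a) to each pair. Then replace every edge of the resulting trails by the corresponding path in its piece. These paths avoid v, since v is never an inner vertex of a piece. ∎

### 5.3 From trails to a light colouring

In each marked piece we choose a path from T to v. If the piece is a path, we take the piece itself. Each marked star has two ends in T, so the marked stars can be viewed as the edges of a graph on T. We orient this graph by Lemma 3(b), and start the path of each star at the tail of its edge.

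Direct the chosen paths towards v, and direct each C_i in the order of traversal. Let D_i consist of C_i and the chosen paths whose last edge has colour i. These digraphs are edge-disjoint. Let D be their union.

Fix r ∈ T. Since C_i is a closed trail through all of T, every vertex of D_i − v can be reached from r in D_i − v. Choose a spanning arborescence of D_i − v, directed away from r, and give its edges colour i. This arborescence contains T and the end in X of every edge at v of colour i. So the colouring joins (X, T).

It remains to check lightness at a vertex u ∈ X with d(u) ≤ 20k. Every coloured edge belongs to D. If T = {u}, then the edges of D at u are the first edges of the at most 16k chosen paths, and we are done. In the remaining cases we show that u has out-degree at most 15k in D. This is enough, because at most one edge of each colour enters u.

If u ∉ T, then u has equal in-degree and out-degree in D. So its out-degree is at most 10k.

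Finally, let u ∈ T and |T| ≥ 2. Let j be the number of pieces whose only ends are u and v. A piece that exits T − u has u or v as an end, and is not one of these j pieces. By Lemma 4,

20k ≤ (d(u) − j) + (d(v) − j) ≤ 40k − 2j,

so j ≤ 10k. Let s be the number of marked stars with u as an end. At most j + (s + 1)/2 chosen paths start at u, and none passes through it. The trails use at most d(u) − j − s edges at u, and half of those they use leave u. Hence the out-degree of u is at most

j + (s + 1)/2 + (d(u) − j − s)/2 = (d(u) + j + 1)/2 ≤ 15k + 1/2.

Being an integer, it is at most 15k. This proves Theorem 3, and with it Theorems 2 and 1. ∎

## 6 Concluding Remarks

Every step of the proof can be carried out in polynomial time. The sets X in Section 4.2 and Y in Section 5.1 are found by minimum cut computations, which also test condition (1). Lemma 2 is an instance of matroid intersection. The recursion in Section 5.1 makes O(|V(G)| + |E(G)|) calls, because a decomposition splits |X| − 1 into the positive summands |X′| − 1 and |Y| − 1, and each edge is deleted at most once.

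Suppose that ℓ ≥ 1 is the least value of λ(a, b) over distinct a, b in a common group. No packing has more than ℓ forests, and we can find max(1, ⌊ℓ/20⌋) of them. This recovers the constant factor approximation for Steiner Forest Packing obtained in [9].

We chose the constant 20 to keep the argument short. The natural target remains 2, as in Kriesell's conjecture and in the Eulerian case [2].
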